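# One Operator for Many Bandwidths: When Amortized Conditioning Beats the Plug-in Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Amortized conditioning replaces the map from a joint density to its conditional by one learned operator. Tsimpos, Calvello, Belhadji and Nelsen observed that such an operator, applied to a kernel density estimate, can outperform the plug-in estimator. This paper determines how large the gain can be for an operator that is Lipschitz in $L^2$ and is told neither the sample size nor the bandwidth. We identify an exact critical Lipschitz constant. Below it, no operator improves on the plug-in rate $n^{-2/(d+4)}$, however it is trained. Above it, a single operator conditions every density in the class exactly and also attains Le Cam's entropy rate from kernel estimates, at every sample size. For finite Gaussian mixtures this rate is $n^{-1/2}$. For bandwidths up to the classical optimal one, the critical constant is at most $\sqrt{1+\max(d,8)/4}$ times the Lipschitz constant of conditioning, and this factor is sharp. No differentiable operator achieves the improved rate for Gaussian mixtures.

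## 1 Introduction

Conditioning sends a joint density $\rho(x,y)$ on $\mathbb R^d$ to the kernel $\rho(x\mid y)$. Tsimpos, Calvello, Belhadji and Nelsen [1] prove that this map, denoted $\mathcal G^\star$, is locally Lipschitz and that neural operators approximate it on compact classes. When only $n$ samples are available, they apply the approximation $\Psi$ to a Gaussian kernel density estimate (KDE):
$$
(Z_1,\dots,Z_n)\ \mapsto\ f\ \mapsto\ \Psi(f).
$$
Stability estimates give this pipeline at best the accuracy of $f$, which is of order $n^{-2/(d+4)}$. The plug-in estimator $\mathcal G^\star(f)$ has the same rate [2].

The experiments in [1] are more favorable. A network trained on exact Gaussians reduces the median error from $0.40$ to $0.12$, and there is a smaller gain for three-component mixtures. The authors expect further gains from training on KDEs, and they list learning from samples as an open question.

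We find the limit of these gains. A Gaussian KDE determines the empirical measure, so the question has content only for stable operators. The obstacle is that the mean of the KDE of a Gaussian mixture is a wider Gaussian mixture, which an accurate operator must condition as it stands. To undo the smoothing, the operator has to *read the bandwidth from the sampling noise*. We compute exactly how much stability this costs.

**Contributions.**

- **A lower bound.** Below an explicit constant $L^\star$, no $L$-Lipschitz operator beats the plug-in rate, even if it is retrained for each dyadic range of sample sizes.
- **A matching construction.** Above $L^\star$, one $L$-Lipschitz operator is exact on the class and attains Le Cam's rate, for all sample sizes and all bandwidths up to a prescribed multiple of the optimal one.
- **The value of the threshold.** For bandwidths up to the optimal one, the price in Lipschitz constant is at most a factor $\sqrt3$ when $d\le8$ and $\sqrt{1+d/4}$ when $d\ge8$. Neither factor can be lowered.
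- **Gaussian mixtures.** For the classes tested in [1], the rate improves from $n^{-1/3}$ to the optimal $n^{-1/2}$. There is no logarithm and no separation assumption on the components.
- **Necessity of a kink.** Differentiable operators that are exact on the class retain the whole smoothing bias.

**Significance and related work.** The statistical rates below are familiar for unrestricted estimators. What is new, to our knowledge, is their attainment by one Lipschitz map of the KDE alone, together with the exact threshold.

*Operators with sampled inputs.* Recent work controls the effect of feeding empirical measures to transformers that act on measures [3, 4]. It bounds how input error propagates. We ask when an operator can cancel that error.

*Correcting kernel estimates.* Fitting a model to a KDE goes back to Beran [5]. Basu and Lindsay [6] remove the bias by smoothing the model with the same known kernel. Bickel and Ritov [7] design density estimators that can be plugged into functionals. These methods know or choose the bandwidth. We use the local entropy method of Le Cam and Birgé [8, 9], and the U-statistic expansion of integrated squared error as in Hall [10]. Local entropy bounds for location mixtures are due to Gassiat and van Handel [11].

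*Stability and blind denoising.* Trade-offs between accuracy and Lipschitz constants are known for learned inverse problems [12]. The idea that the distance to a data manifold reveals the noise level appears in work on diffusion models [13]. Here the noise level does not suffice, because $n$ is unknown, and the spectrum of the noise determines the threshold.

**Organization.** Section 2 sets up the problem and Section 3 states the main results. Section 4 gives the geometric estimates behind them, and Section 5 discusses limitations. Proofs are in Appendices A and B.

## 2 Formulation

Write $\|\cdot\|$ for the norm of $L^2(\mathbb R^d)$ or of the output Hilbert space. Let $\chi_t$ be the density of $\mathcal N(0,tI)$, and put $\rho_t=\rho*\chi_t$ and $\rho_0=\rho$.

### 2.1 Classes and targets

Throughout, $\mathcal M$ is a nonempty compact subset of $L^2(\mathbb R^d)$ consisting of probability densities. We assume that, for some $A\ge 1$ and $s>2$,
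$$
\|\rho\|_\infty\le A,\qquad \|\rho\|_{H^s}\le A\qquad(\rho\in\mathcal M).
$$
By Scheffé's lemma, $\mathcal M$ is compact in $L^1$, hence tight. By interpolation it is compact in $H^2$. Thus
$$
b(\rho)=\tfrac12\|\Delta\rho\|
$$
is continuous on $\mathcal M$ and lies between two positive constants. By Plancherel's theorem, $\|\rho_t-\rho\|\le t\,b(\rho)$ and $(\rho_t-\rho)/t\to\frac12\Delta\rho$.

A *target* is a Lipschitz map $\mathcal G$ from $\mathcal M$ to a separable Hilbert space $\mathcal Y$. Its Lipschitz constant is $\operatorname{Lip}\mathcal G$.

The main example is conditioning. Let $d=m+r$, and let $D\subset\mathbb R^m$ and $E\subset\mathbb R^r$ be compact boxes. Suppose that $m_\rho(y)=\int_D\rho(x,y)\,dx\ge\delta>0$ on $E$ for all $\rho\in\mathcal M$. As in [1], set
$$
\mathcal G^\star(\rho)=\rho/m_\rho\in L^2(D\times E).
$$
We have $|\mathcal G^\star(\rho)-\mathcal G^\star(\mu)|\le|\rho-\mu|/\delta+A|m_\rho-m_\mu|/\delta^2$, so $\operatorname{Lip}\mathcal G^\star\le\delta^{-1}(1+A|D|/\delta)$.

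A second example is the identity. It describes a denoiser placed in front of a conditioning routine.

An operator $\Psi\colon L^2(\mathbb R^d)\to\mathcal Y$ is *faithful* if $\Psi=\mathcal G$ on $\mathcal M$.

### 2.2 Kernel inputs and risk

Given independent samples $Z_1,\dots,Z_n\sim\rho$, the KDE with bandwidth $\sqrt t$ is
$$
f=\frac1n\sum_{i=1}^n\chi_t(\cdot-Z_i)=\rho_t+\xi .
$$
The noise $\xi$ is centered and satisfies $\mathbb E\|\xi\|^2\le v^2$, where
$$
v=v(n,t)=\|\chi_t\|/\sqrt n=(4\pi t)^{-d/4}n^{-1/2}.
$$

Fix $\beta>0$. A triple $(\rho,n,t)$ with $\rho\in\mathcal M$ and $0<t\le1$ is *admissible* if its ratio of bias to noise is at most $\beta$:
$$
t\,b(\rho)\le\beta\,v(n,t).\tag{1}
$$
This allows every $t$ up to a constant times $n^{-2/(d+4)}$. The classical optimal bandwidth minimizes $t^2b(\rho)^2+v^2$, and it gives equality in (1) for $\beta=\sqrt d/2$.

The *risk* of an operator is
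$$
R_n(\Psi)=\sup\bigl\{\mathbb E\|\Psi(f)-\mathcal G(\rho)\| : (\rho,n,t)\text{ admissible}\bigr\}.
$$
A Lipschitz operator with $R_n(\Psi)\to0$ is automatically faithful, because $\mathbb E\|f-\rho\|\to0$ along the largest admissible $t$.

Our benchmark is Le Cam's rate for the compact set $\mathcal M^+=\{\rho_t:\rho\in\mathcal M,\ 0\le t\le1\}$. Let $e^{\mathsf h(\varepsilon)}$ be the least integer such that, for every $\lambda\ge\varepsilon$, each subset of $\mathcal M^+$ of diameter at most $2\lambda$ is covered by that many sets of diameter at most $\lambda$. Define
$$
\varepsilon_n=\inf\{\varepsilon>0:1+\mathsf h(\varepsilon)\le n\varepsilon^2\},\qquad
\bar\varepsilon_n=\varepsilon_n+n^{-s/(d+4)} .
$$
Constants $c,C>0$ may depend on $\mathcal M$, $\mathcal G$, $\beta$ and other fixed parameters. They never depend on $\rho$, $n$, $t$ or the sample.

## 3 Main results

### 3.1 The critical Lipschitz constant

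Put
$$
\sigma_d=\min\{1,\sqrt{d/8}\},\qquad \beta_d=\beta/\sigma_d,\qquad
\mathsf d_\tau(\rho,\mu)=\Bigl(\|\rho_\tau-\mu\|^2+\frac{\tau^2b(\rho)^2}{\beta_d^2}\Bigr)^{1/2}.
$$
The *critical constant* is the deterministic quantity
$$
L^\star=\lim_{\tau_0\downarrow0}\ \sup\Bigl\{\frac{\|\mathcal G(\rho)-\mathcal G(\mu)\|}{\mathsf d_\tau(\rho,\mu)}:\ \rho\ne\mu\text{ in }\mathcal M,\ 0\le\tau\le\tau_0\Bigr\}.\tag{2}
$$

The first result allows the operator to be inexact on $\mathcal M$ and to depend on the order of magnitude of $n$.

**Theorem 3.1 (Below the threshold).** *If $L<L^\star$, then*
$$
\limsup_{N\to\infty}\ N^{\frac2{d+4}}\inf_{\Psi}\Bigl(\sup_{\rho\in\mathcal M}\|\Psi(\rho)-\mathcal G(\rho)\|+\max_{N\le n\le2N}R_n(\Psi)\Bigr)>0,
$$
*where the infimum is over all $L$-Lipschitz operators. In particular, no $L$-Lipschitz operator has $R_n(\Psi)=o(n^{-2/(d+4)})$.*

**Theorem 3.2 (Above the threshold).** *If $L>L^\star$, there is a faithful $L$-Lipschitz operator $\Psi$ such that*
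$$
R_n(\Psi)\le C\bar\varepsilon_n\qquad\text{for all }n\ge1 .
$$

Both proofs rest on one interpretation of $\mathsf d_\tau(\rho,\mu)$. It measures how close typical KDEs of $\rho$ and $\mu$ can be when their squared bandwidths differ by $\tau$. A coupling attains this distance and gives Theorem 3.1. A pathwise inequality in the other direction, combined with Kirszbraun's theorem, gives Theorem 3.2.

To evaluate $L^\star$, call $\rho\in\mathcal M$ *interior* if $\rho_t\in\mathcal M$ for all small $t$ and the limit
$$
g_\rho=\lim_{t\downarrow0}\frac{\mathcal G(\rho_t)-\mathcal G(\rho)}t
$$
exists. For conditioning, $t g_\rho$ is the leading bias of the plug-in estimator.

**Proposition 3.3 (Value of the threshold).** *It always holds that $L^\star\le\sqrt{1+\beta_d^2}\,\operatorname{Lip}\mathcal G$. For every interior $\rho$,*
$$
L^\star\ge\sqrt{1+\beta_d^2}\ \frac{\|g_\rho\|}{b(\rho)} .
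$$
*For the identity on any class with an interior point, $L^\star=\sqrt{1+\beta_d^2}$. For conditioning, the supremum of $L^\star/\operatorname{Lip}\mathcal G^\star$ over classes of Gaussian densities equals $\sqrt{1+\beta_d^2}$.*

For $\beta=\sqrt d/2$ we have $1+\beta_d^2=1+\max(d,8)/4$. This is the factor stated in the introduction.

### 3.2 Gaussian mixtures and neural operators

Let $\Theta$ be a compact set of pairs of a mean and a positive definite covariance, with nonempty interior. Let $\mathcal M_K$ consist of the mixtures of at most $K$ Gaussians with parameters in $\Theta$. The experiments of [1] use such classes with $d=2$ and $K\in\{1,3\}$.

**Corollary 3.4 (Gaussian mixtures).** *Let $\mathcal M=\mathcal M_K$, and let $\mathcal G$ be $\mathcal G^\star$ or the identity. For every $L>L^\star$, there is a faithful $L$-Lipschitz operator with $R_n(\Psi)\le Cn^{-1/2}$. No estimator based on the samples has a better rate. Every mixture whose component parameters lie in the interior of $\Theta$ is interior and has $g_\rho\neq0$.*

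For example, take $d=2$ and bandwidths up to the optimal one. A denoiser with Lipschitz constant $1.74$ can attain $n^{-1/2}$, while one with constant $1.73$ cannot beat $n^{-1/3}$.

Theorem 3.2 is not confined to parametric classes. If the members of $\mathcal M$ are supported in a fixed cube, the entropy bound for Sobolev balls [14] gives $\mathsf h(\varepsilon)\le C\varepsilon^{-d/s}$. Then $\bar\varepsilon_n\le Cn^{-s/(2s+d)}$, the usual minimax rate.

**Remark 3.5 (Data-driven bandwidths).** Suppose that $\hat t/t=1+O_{\mathbb P}(n^{-1/2})$ for an admissible $t\asymp n^{-2/(d+4)}$. On $\mathcal M_K$, the isotropic Silverman rule has this property for a suitable $\beta$. Write $f_u$ for the KDE with parameter $u$. For $\hat t\ge t/2$, comparing Fourier multipliers gives
$$
\|f_{\hat t}-f_t\|\le4|\hat t/t-1|\,\|f_{t/4}\|=O_{\mathbb P}(n^{-1/2}).
$$
Since $\Psi$ is Lipschitz, its error on $f_{\hat t}$ is still $O_{\mathbb P}(\bar\varepsilon_n)$.

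By a *ReLU encoder–decoder operator* we mean a map
$$
f\mapsto\sum_i F_i\bigl(\langle f,\psi_1\rangle,\dots,\langle f,\psi_k\rangle\bigr)\phi_i ,
$$
where $F$ is a ReLU network and the finitely many $\psi_j$ and $\phi_i$ are fixed.

**Corollary 3.6 (Neural operators).** *For every $L>L^\star$ there is $C$ with the following property. Given $\varepsilon>0$ and finitely many pairs $(n,t)$, some $L$-Lipschitz ReLU encoder–decoder operator has error at most $\varepsilon$ on $\mathcal M$, and expected error at most $C\bar\varepsilon_n$ at every admissible triple formed with those pairs.*

### 3.3 Operators that keep the bias

**Theorem 3.7 (Bias floor).** *Let $\Psi$ be faithful and measurable, let $\rho$ be interior, and let $t=t_n\to0$. Assume one of the following:*

1. *$\Psi$ is Fréchet differentiable at $\rho$, and $t_n\ge cn^{-2/(d+4)}$.*
2. *$\Psi$ is Lipschitz, and $t_n\,n^{2/(d+4)}\to\infty$.*

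*Then $\|\Psi(f)-\mathcal G(\rho)\|\ge t_n\bigl(\|g_\rho\|-o_{\mathbb P}(1)\bigr)$.*

By the first case, the operator of Corollary 3.4 is nondifferentiable at every mixture with interior parameters. By the second, the order of Silverman's bandwidth is the largest from which a Lipschitz operator can recover the parametric rate.

## 4 Geometry of kernel estimates

An *instance* is either an admissible triple together with $n$ sample points, or a *clean* density $\rho\in\mathcal M$. For a clean instance we set $t=0$, $f=\rho$ and $\xi=0$. Primes denote a second instance, which may have a different density, sample size and bandwidth.

A *slack* assigns a number $e\ge0$ to each instance. It must vanish on clean instances and be measurable in the sample for each triple.

### 4.1 Separation results

Fix $\eta\in(0,1/8)$. The first lemma shows that noises with different bandwidths are far apart.

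**Lemma 4.1 (The noise reveals the bandwidth).** *There is a slack $e_1$ with $\mathbb Ee_1\le Cn^{-1/2}$ such that any two instances with $t\ge t'$ and $t>0$ satisfy*
$$
\|\xi-\xi'\|\ge(1-\eta)\,\sigma_d\,(1-t'/t)\,v-C(e_1+e_1').
$$

There are two ways to approach equality. Removing the noise moves it by $v$ and changes $t$ by the full fraction $1$. Changing $t$ by a small fraction $x$, at a fixed noise level, moves it by about $vx\sqrt{d/8}$. The second way is cheaper exactly when $d<8$, and the next lemma realizes it. Put
$$
\theta(x)^2=2-2\Bigl(1-\frac{x^2}{(2-x)^2}\Bigr)^{d/4},
\qquad\text{so that}\qquad
\lim_{x\downarrow0}\frac{\theta(x)}x=\sqrt{d/8}.
$$

**Lemma 4.2 (Coupling).** *Fix $x\in(0,1)$. Consider a sequence along which $\rho,\mu\in\mathcal M$ have a common limit, $t\to0$ and $v=v(n,t)\to0$. Put $t'=(1-x)t$ and $n'=\lfloor(1-x)^{-d/2}n\rfloor$. Then the noises of $(\rho,n,t)$ and $(\mu,n',t')$ can be coupled so that*
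$$
\mathbb E\|\xi-\xi'\|^2\le(\theta(x)^2+o(1))\,v^2 .
$$

The noise is also nearly orthogonal to all differences of means.

**Lemma 4.3 (Approximate orthogonality).** *There is a slack $e_2$ with $\mathbb Ee_2\le C\varepsilon_n$ such that any two instances satisfy*
$$
\sqrt{1-4\eta}\,\bigl(\|\rho_t-\rho'_{t'}\|^2+\|\xi-\xi'\|^2\bigr)^{1/2}\le\|f-f'\|+4(e_2+e_2').
$$

### 4.2 Extension and dimension

Kirszbraun's theorem [15] states that an $L$-Lipschitz map from any subset of a Hilbert space into a Hilbert space has an $L$-Lipschitz extension to the whole space. We use the following folklore consequence.

**Lemma 4.4 (Extension with slack).** *Let $(f_i)_{i\in I}$ and $(y_i)_{i\in I}$ be families in two Hilbert spaces, and let $e_i\ge0$. Suppose that*
$$
\|y_i-y_j\|\le L_0\|f_i-f_j\|+e_i+e_j\qquad(i,j\in I).
$$
*For every $L>L_0$ there is an $L$-Lipschitz map $\Psi$ with $\|\Psi(f_i)-y_i\|\le L\sqrt{2/(L^2-L_0^2)}\;e_i$ for all $i$.*

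The last lemma handles mixtures whose components merge or whose weights vanish. Its use of finitely generated ideals follows the Bautin ideal method [16].

**Lemma 4.5 (Mixtures are doubling).** *The set $\mathcal M_K\subset L^2(\mathbb R^d)$ is bi-Lipschitz equivalent to a subset of a Euclidean space.*

## 5 Discussion

The advantage over the plug-in estimator observed in [1] can be strengthened to an advantage in rate, with no loss of accuracy on clean inputs. For Gaussian mixtures this requires a Lipschitz constant of at least $L^\star$ and a kink along the class. A differentiable faithful operator can only remove variance at leading order.

**Open questions** include:

1. *The critical case.* We do not determine the rate at $L=L^\star$.
2. *Other norms and kernels.* The exact constant uses Hilbert norms and isotropic kernels. We have not treated the $L^1$ and supremum norms of [1].
3. *Size and training.* The construction is an existence proof. Corollary 3.6 gives no bound on network size and no guarantee for a training algorithm.

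## References

[1] P. Tsimpos, E. Calvello, A. Belhadji, and N. H. Nelsen. One operator for many densities: Amortized approximation of conditioning by neural operators. arXiv:2605.06873, 2026.

[2] R. J. Hyndman, D. M. Bashtannyk, and G. K. Grunwald. Estimating and visualizing conditional densities. *J. Comput. Graph. Statist.* 5, 1996.

[3] F. Cole, N. H. Nelsen, and T. Furuya. Stability of measure-to-measure transformers on sub-Gaussian data. arXiv:2610.07717, 2026.

[4] R. Baptista, E. Calvello, B. Chen, A. Stuart, and U. Vaes. Measure neural mappings. arXiv:2610.17384, 2026.

[5] R. Beran. Minimum Hellinger distance estimates for parametric models. *Ann. Statist.* 5, 1977.

[6] A. Basu and B. G. Lindsay. Minimum disparity estimation for continuous models: Efficiency, distributions and robustness. *Ann. Inst. Statist. Math.* 46, 1994.

[7] P. J. Bickel and Y. Ritov. Nonparametric estimators which can be "plugged-in". *Ann. Statist.* 31, 2003.

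[8] L. Le Cam. Convergence of estimates under dimensionality restrictions. *Ann. Statist.* 1, 1973.

[9] L. Birgé. Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrsch. Verw. Gebiete* 65, 1983.

[10] P. Hall. Central limit theorem for integrated square error of multivariate nonparametric density estimators. *J. Multivariate Anal.* 14, 1984.

[11] E. Gassiat and R. van Handel. The local geometry of finite mixtures. *Trans. Amer. Math. Soc.* 366, 2014.

[12] N. M. Gottschling, V. Antun, A. C. Hansen, and B. Adcock. The troublesome kernel: On hallucinations, no free lunches, and the accuracy-stability tradeoff in inverse problems. *SIAM Review* 67, 2025.

[13] F. Permenter and C. Yuan. Interpreting and improving diffusion models from an optimization perspective. *ICML*, 2024.

[14] M. Sh. Birman and M. Z. Solomjak. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Mat. Sbornik* 73, 1967.

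[15] F. A. Valentine. A Lipschitz condition preserving extension for a vector function. *Amer. J. Math.* 67, 1945.

[16] N. Roytwarf and Y. Yomdin. Bernstein classes. *Ann. Inst. Fourier* 47, 1997.

[17] R. Arora, A. Basu, P. Mianjy, and A. Mukherjee. Understanding deep neural networks with rectified linear units. *ICLR*, 2018.

## A Proofs for Section 3: Main results

### A.1 Proofs for Subsection 3.1

**Proof of Theorem 3.1.** If $\operatorname{Lip}\mathcal G>L$, some pair in $\mathcal M$ has $\|\mathcal G(\rho)-\mathcal G(\mu)\|>L\|\rho-\mu\|$. The error on $\mathcal M$ is then bounded below by a positive constant. So assume $\operatorname{Lip}\mathcal G\le L$.

Fix $L'\in(L,L^\star)$. By (2), there is a sequence of triples $(\rho,\mu,\tau)$ with $\rho\ne\mu$, $\tau\to0$ and
$$
\|\mathcal G(\rho)-\mathcal G(\mu)\|\ge L'\,\mathsf d_\tau(\rho,\mu).
$$
Since $\mathsf d_\tau(\rho,\mu)\ge\|\rho-\mu\|-\tau b(\rho)$, it follows that $(L'-L)\|\rho-\mu\|\le L'\tau b(\rho)$. Hence $\tau>0$, and along a subsequence $\rho$ and $\mu$ have a common limit. In particular, $b(\mu)/b(\rho)\to1$.

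For any $L$-Lipschitz $\Psi$ and any coupled random inputs $f,f'$, the triangle inequality gives
$$
\mathbb E\|\Psi(f)-\mathcal G(\rho)\|+\mathbb E\|\Psi(f')-\mathcal G(\mu)\|
\ \ge\ L'\,\mathsf d_\tau(\rho,\mu)-L\bigl(\mathbb E\|f-f'\|^2\bigr)^{1/2}.\tag{3}
$$

*Case $d\ge8$.* Take $t=\tau$, and let $n$ be the largest integer for which $(\rho,n,t)$ is admissible. Then $\tau\asymp n^{-2/(d+4)}$ and $v=(1+o(1))\tau b(\rho)/\beta$. Let $f$ be the corresponding KDE and let $f'=\mu$. Since $\xi$ is centered and $\beta_d=\beta$,
$$
\mathbb E\|f-f'\|^2\le\|\rho_\tau-\mu\|^2+v^2\le(1+o(1))\,\mathsf d_\tau(\rho,\mu)^2 .
$$

*Case $d<8$.* Fix $x>0$ so small that $(1-x)^{-d/2}\le2$ and $L\kappa<L'$, where $\kappa=\max\{1,\theta(x)/(\sigma_dx)\}$. Take $t=\tau/x$ and the largest admissible $n$. Then $\tau\asymp n^{-2/(d+4)}$ and $xv=(1+o(1))\tau b(\rho)/\beta$.

Define $t'=t-\tau$ and $n'\in[n,2n]$ as in Lemma 4.2. Eventually
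$$
t'b(\mu)\le t\,b(\rho)\le\beta v\le\beta v(n',t'),
$$
so $(\mu,n',t')$ is admissible. Couple the two KDEs by Lemma 4.2. The difference $\xi-\xi'$ is centered, and $\|\rho_t-\mu_{t'}\|\le\|\rho_\tau-\mu\|$. Therefore
$$
\mathbb E\|f-f'\|^2\le\|\rho_\tau-\mu\|^2+(\theta(x)^2+o(1))v^2\le(\kappa^2+o(1))\,\mathsf d_\tau(\rho,\mu)^2 .
$$

In both cases the right side of (3) is eventually at least $c\,\mathsf d_\tau(\rho,\mu)\ge c'n^{-2/(d+4)}$, uniformly in $\Psi$. Taking $N=n$ proves the first assertion. The second follows because a Lipschitz operator with vanishing risk is faithful. ∎

**Proof of Theorem 3.2.** Choose $L^\star<L_1<L_0<L$. Choose $\tau_0>0$ such that the supremum in (2) is at most $L_1$, and $\eta\in(0,1/8)$ such that $L_1\le(1-\eta)\sqrt{1-4\eta}\,L_0$.

Define the slack $e=e_1+e_2+t^{s/2}$. Admissibility gives $t\le Cn^{-2/(d+4)}$, so $\mathbb Ee\le C\bar\varepsilon_n$. We claim that any two instances satisfy
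$$
\|\mathcal G(\rho)-\mathcal G(\rho')\|\le L_0\|f-f'\|+C(e+e').\tag{4}
$$

Order them so that $\tau=t-t'\ge0$. If $t=0$, then (4) follows from (2). If $\tau>\tau_0$, it follows from $e\ge\tau_0^{s/2}$ and the boundedness of $\mathcal G$. In the remaining case,
$$
\|\mathcal G(\rho)-\mathcal G(\rho')\|\le L_1\mathsf d_\tau(\rho,\rho'),
$$
and we bound the two components of $\mathsf d_\tau$.

Let $w=\rho_\tau-\rho'$. Then $w*\chi_{t'}=\rho_t-\rho'_{t'}$ and $\|w\|_{H^s}\le2A$. The multiplier of $\chi_{t'}$ is at least $1-\eta$ at frequencies $k$ with $t'|k|^2\le\eta$. Splitting $w$ at this frequency gives
$$
\|\rho_\tau-\rho'\|\le\frac{\|\rho_t-\rho'_{t'}\|}{1-\eta}+2A(t'/\eta)^{s/2},
$$
which is also true for $t'=0$. For the other component, (1) and Lemma 4.1 give
$$
\frac{\tau b(\rho)}{\beta_d}\le\sigma_d(1-t'/t)\,v\le\frac{\|\xi-\xi'\|}{1-\eta}+C(e_1+e_1').
$$
These two bounds and Lemma 4.3 prove (4).

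Apply Lemma 4.4 to the family of all instances, with labels $\mathcal G(\rho)$ and slacks $Ce$. It gives an $L$-Lipschitz $\Psi$ with $\|\Psi(f)-\mathcal G(\rho)\|\le C'e$ for every instance. Clean instances have $e=0$, so $\Psi$ is faithful. Taking expectations bounds the risk. ∎

**Proof of Proposition 3.3.** By the Cauchy–Schwarz inequality,
$$
\|\rho-\mu\|\le\|\rho_\tau-\mu\|+\tau b(\rho)\le\sqrt{1+\beta_d^2}\ \mathsf d_\tau(\rho,\mu).
$$
This gives the upper bound.

For an interior $\rho$, take $\mu=\rho_{(1+\lambda)\tau}$ with $\lambda=\beta_d^{-2}$. As $\tau\to0$, the quotient in (2) tends to
$$
\frac{(1+\lambda)\|g_\rho\|}{b(\rho)\sqrt{\lambda^2+\lambda}}=\sqrt{1+\beta_d^2}\ \frac{\|g_\rho\|}{b(\rho)} .
$$
For the identity, $\|g_\rho\|=b(\rho)$, so the two bounds agree.

For conditioning, take $\mathcal M=\{\chi_u:1\le u\le1+\gamma\}$ and $\rho=\chi_1$. The curves $u\mapsto\chi_u$ and $u\mapsto\mathcal G^\star(\chi_u)$ are $C^1$ with nonzero velocities. Hence $\operatorname{Lip}\mathcal G^\star\to\|g_\rho\|/b(\rho)$ as $\gamma\to0$, and the two bounds merge. ∎

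### A.2 Proofs for Subsection 3.2

**Proof of Corollary 3.4.** The class $\mathcal M_K$ is compact and is bounded in $L^\infty$ and in every $H^s$. Its marginals $m_\rho$ have a common positive lower bound on $E$.

The set $\mathcal M_K^+$ lies in a class of the same form with a larger $\Theta$. By Lemma 4.5, $\mathsf h$ is bounded. Taking $s=(d+4)/2$ gives $\bar\varepsilon_n\le Cn^{-1/2}$, and Theorem 3.2 applies.

Convolution with $\chi_t$ adds $tI$ to each covariance, so mixtures with interior parameters are interior. For the identity, $g_\rho=\frac12\Delta\rho\ne0$.

For conditioning, $g_\rho=0$ would make $\Delta\rho/\rho$ independent of $x$ on $D\times E$. By analyticity it would be independent of $x$ on $\mathbb R^m\times E$. But $\Delta\rho(z)/\rho(z)$ is a convex combination of the numbers
$$
|\Sigma_i^{-1}(z-a_i)|^2-\operatorname{tr}\Sigma_i^{-1},
$$
where $(a_i,\Sigma_i)$ are the component parameters. All of these tend to infinity with $|x|$, a contradiction.

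For optimality, take a single Gaussian $\rho$ with interior parameters and let $u=n^{-1/2}$. The Kullback–Leibler divergence between $\rho^{\otimes n}$ and $\rho_u^{\otimes n}$ is bounded, while $\|\mathcal G(\rho_u)-\mathcal G(\rho)\|\ge cu$ for large $n$. Le Cam's two-point bound shows that every estimator has worst-case risk at least $c'n^{-1/2}$. ∎

**Proof of Corollary 3.6.** Take $\Psi$ from Theorem 3.2 with a constant $L_0\in(L^\star,L)$. Fix orthonormal bases of the input and output spaces. Restricting and projecting $\Psi$ to the first $k$ basis vectors gives an $L_0$-Lipschitz map between Euclidean spaces.

Mollify this map, interpolate it on a fine standard triangulation of $[-k,k]^k$, and precompose with the projection onto that cube. The Jacobians of the interpolants converge uniformly to the Jacobian of the mollified map. We thus obtain a continuous piecewise affine map that is $L$-Lipschitz and has error at most $1/k$ on the cube. Every continuous piecewise affine map with finitely many pieces is a ReLU network [17].

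The resulting operators $\Psi_k$ are $L$-Lipschitz and converge pointwise to $\Psi$. They therefore converge uniformly on compact sets, including $\mathcal M$.

For fixed $(n,t)$, the KDEs with samples in a given closed ball form a compact set, and every KDE has norm at most $\|\chi_t\|$. Tightness of $\mathcal M$ then gives $\sup_{\rho\in\mathcal M}\mathbb E\|\Psi_k(f)-\Psi(f)\|\to0$. Take $k$ large. ∎

### A.3 Proof for Subsection 3.3

**Proof of Theorem 3.7.** In case 2 we have $v=o(t)$. Hence $\mathbb E\|\Psi(f)-\mathcal G(\rho_t)\|\le v\operatorname{Lip}\Psi=o(t)$, and the claim follows from the definition of $g_\rho$.

In case 1 we have $v=O(t)$, so $\|f-\rho\|=O_{\mathbb P}(t)$. Let $B$ be the derivative of $\Psi$ at $\rho$. Faithfulness and the chain rule give $B(\frac12\Delta\rho)=g_\rho$. Therefore
$$
\langle\Psi(f)-\mathcal G(\rho),g_\rho\rangle=t\|g_\rho\|^2+\langle\xi,B^*g_\rho\rangle+o_{\mathbb P}(t).
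$$
The middle term is centered, with variance at most $A\|B^*g_\rho\|^2/n=o(t^2)$. The Cauchy–Schwarz inequality finishes the proof. ∎

## B Proofs for Section 4: Geometry of kernel estimates

Write $\zeta=n^{-1}\sum_i\delta_{Z_i}-\rho$, so that $\xi=\zeta*\chi_t$. Integrals and norms in the frequency variable use the measure $(2\pi)^{-d}dk$.

### B.1 Proofs for Subsection 4.1

**Proof of Lemma 4.1.**

*Step 1: quadratic forms.* For every real even $q\in L^1\cap L^2$, we claim that
$$
\mathbb E\Bigl|\int q\,|\hat\zeta|^2-\frac1n\int q\Bigr|\le\frac{5\sqrt A\,\|q\|}n.\tag{5}
$$
Write $\hat\zeta=n^{-1}\sum_iU_i$, where $U_i(k)=e^{-\mathrm ik\cdot Z_i}-\hat\rho(k)$. We have $\bigl||U_i|^2-1\bigr|\le3|\hat\rho|$ and $\|\rho\|\le\sqrt A$. So the diagonal terms differ from $n^{-1}\int q$ by at most $3\sqrt A\|q\|/n$.

The off-diagonal terms are $n^{-2}\sum_{i\ne j}H(Z_i,Z_j)$, where $H(z,z')$ is $\check q(z-z')$ centered in each variable. Terms belonging to different unordered pairs are uncorrelated, and
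$$
\mathbb EH(Z_1,Z_2)^2\le\mathbb E\,\check q(Z_1-Z_2)^2\le A\|q\|^2 .
$$
Their contribution is therefore at most $\sqrt{2A}\|q\|/n$. This proves (5).

*Step 2: the slack.* Choose $\Lambda\ge2$ with $(2/\Lambda)^{d/2}\le\eta$. For a sampled instance, define
$$
\varphi(u)=\|\zeta*\chi_u\|^2-v(n,u)^2,\qquad
e_1=\frac1v\sup_{t/2\le u\le\Lambda t}\bigl(|\varphi(u)|+t|\partial_u\varphi(u)|\bigr).
$$
Applying (5) with $q=(u|k|^2)^je^{-u|k|^2}$ gives
$$
\mathbb E|u^j\partial_u^j\varphi(u)|\le Cv(n,u)\,n^{-1/2}\qquad(j=0,1,2).
$$
Bound each supremum by the value at $t$ plus the integral of the absolute value of the next derivative. This gives $\mathbb Ee_1\le Cn^{-1/2}$.

Moreover, $\bigl|\|\xi\|-v\bigr|\le|\varphi(t)|/v\le e_1$. If the second instance is clean, or if $v'>2v$, it follows that $\|\xi-\xi'\|\ge v-e_1-e_1'$, which suffices. From now on assume $t'>0$, $v'\le2v$ and $x:=1-t'/t>0$.

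*Step 3: moving smoothing across the inner product.* Put
$$
u'=\min\{(t+t')/2,\ \Lambda t'\},\qquad u=t+t'-u',\qquad a=(t'/u')^{d/2}.
$$
Then $u\in[t/2,t]$ and $u'\in[t',\Lambda t']$. Since $u+u'=t+t'$,
$$
2\langle\xi,\xi'\rangle=2\langle\zeta*\chi_u,\zeta'*\chi_{u'}\rangle\le a\|\zeta*\chi_u\|^2+a^{-1}\|\zeta'*\chi_{u'}\|^2 .
$$
The choice of $a$ makes $a^{-1}v(n',u')^2=v'^2$. Writing $\tilde\varphi$ for the function $\varphi$ of the second instance, we obtain
$$
\|\xi-\xi'\|^2\ge v^2\Bigl[1-\Bigl(\frac{tt'}{uu'}\Bigr)^{d/2}\Bigr]+\bigl(\varphi(t)-a\varphi(u)\bigr)+\bigl(\tilde\varphi(t')-a^{-1}\tilde\varphi(u')\bigr).\tag{6}
$$

We have $(t-u)/t\le x/2$. Also $(u'-t')/t'\le2\Lambda x$, as one sees by treating $x\le1/2$ and $x>1/2$ separately. Hence $|1-a|+|1-a^{-1}|\le Cx$. The last two terms of (6) thus have total absolute value at most $Cxv(e_1+e_1')$.

*Step 4: the main term.* If $u'=\Lambda t'$, the square bracket in (6) is at least $1-(2/\Lambda)^{d/2}\ge1-\eta$.

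Otherwise $u=u'$, and the bracket equals $1-(1-p^2)^{d/2}$ with $p=(t-t')/(t+t')$. The AM–GM inequality gives $(1-p^2)^3(1+3p^2)\le1$. Consequently,
$$
1-(1-p^2)^4\ge\frac{4p^2}{1+3p^2}\ge\frac{4p^2}{(1+p)^2}=x^2 .
$$
For $y\in[0,1]$ we have $1-y^{d/8}\ge\sigma_d^2(1-y)$, by concavity if $d\le8$ and by monotonicity if $d\ge8$. Taking $y=(1-p^2)^4$ shows that the bracket is at least $\sigma_d^2x^2$.

In both cases, (6) yields $\|\xi-\xi'\|^2\ge S^2-ST$, where $S=(1-\eta)\sigma_dxv$ and $T=C(e_1+e_1')$. This implies $\|\xi-\xi'\|\ge S-T$. ∎

**Proof of Lemma 4.2.** Write $\chi=\chi_{t'}$. We construct a coupling with
$$
\mathbb E\|(\sqrt n\,\zeta-\sqrt{n'}\,\zeta')*\chi\|^2=o(\|\chi\|^2).\tag{7}
$$
This suffices. Indeed,
$$
\xi-\xi'=\sqrt n\,\zeta*\Bigl(\frac{\chi_t}{\sqrt n}-\frac{\chi}{\sqrt{n'}}\Bigr)+(\sqrt n\,\zeta-\sqrt{n'}\,\zeta')*\frac{\chi}{\sqrt{n'}} .
$$
Since $v'/v\to1$, the second term has mean square $o(v^2)$. The first has mean square at most
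$$
\Bigl\|\frac{\chi_t}{\sqrt n}-\frac{\chi}{\sqrt{n'}}\Bigr\|^2=v^2+v'^2-2vv'\Bigl(\frac{2\sqrt{tt'}}{t+t'}\Bigr)^{d/2}=(\theta(x)^2+o(1))v^2 .
$$

*Step 1: Poisson cell counts.* Since $nt^{d/2}\to\infty$, we can choose $\ell=o(\sqrt t)$ with $n\ell^d\to\infty$. Tile $\mathbb R^d$ by cubes $Q$ of side $\ell$, with centers $z_Q$ and masses $p_Q=\int_Q\rho$.

Put $K(z)=\chi(\cdot-z)$, and put $\bar K(z)=K(z_Q)$ for $z\in Q$. Then
$$
\sup_z\|K(z)-\bar K(z)\|^2\le C(\ell^2/t)\|\chi\|^2=o(\|\chi\|^2).
$$
Extend the sample to an infinite independent sequence, and let $P$ be an independent Poisson variable of mean $n$. The numbers $P_Q$ of points among $Z_1,\dots,Z_P$ that fall in $Q$ are independent Poisson variables with means $np_Q$. With $W_Q=(P_Q-np_Q)/\sqrt n$, we have
$$
\sum_QW_QK(z_Q)=\frac1{\sqrt n}\sum_{i\le P}\bigl(\bar K(Z_i)-\mathbb E\bar K\bigr)+\frac{P-n}{\sqrt n}\,\mathbb E\bar K .
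$$
This differs from $\sqrt n\,\zeta*\chi$ by three terms, each of mean square $o(\|\chi\|^2)$:

- Dropping the last term costs $\|\mathbb E\bar K\|^2\le2A+2\sup\|K-\bar K\|^2$, and $\|\chi\|\to\infty$.
- Replacing $P$ by $n$ in the sum costs at most $n^{-1}\mathbb E|P-n|\,\|\chi\|^2\le n^{-1/2}\|\chi\|^2$.
- Replacing $\bar K$ by $K$ costs at most $\sup\|K-\bar K\|^2$.

The same holds for $(\mu,n')$, with masses $p_Q'$ and variables $P_Q'$, $W_Q'$.

*Step 2: coupling the counts.* Take independent standard normal variables $\gamma_Q$. Generate both $P_Q$ and $P_Q'$ from $\gamma_Q$ by the quantile transform. Then draw each sample from its conditional law given its counts. We have
$$
\mathbb E(W_Q-\sqrt{p_Q}\,\gamma_Q)^2=p_Q\,\omega(np_Q),
$$
where $\omega(\lambda)\le4$ is the squared 2-Wasserstein distance between a standardized Poisson($\lambda$) variable and a standard normal. The central limit theorem and the equality of second moments give $\omega(\lambda)\to0$ as $\lambda\to\infty$.

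For fixed $B$ and $R$, the cubes with $np_Q\le B$ that meet the ball of radius $R$ have total mass $O(1/(n\ell^d))=o(1)$. By tightness, $\sum_Qp_Q\omega(np_Q)\to0$, and likewise for $\mu$. Also,
$$
\sum_Q\bigl(\sqrt{p_Q}-\sqrt{p_Q'}\bigr)^2\le\|\rho-\mu\|_{L^1}\to0 .
$$
The variables $W_Q-W_Q'$ are independent and centered. Hence
$$
\mathbb E\Bigl\|\sum_Q(W_Q-W_Q')K(z_Q)\Bigr\|^2=\|\chi\|^2\sum_Q\mathbb E(W_Q-W_Q')^2=o(\|\chi\|^2).
$$
Together with Step 1, this proves (7). ∎

**Proof of Lemma 4.3.** For each $\lambda\in2^{\mathbb Z}$, fix a maximal set $\mathcal V_\lambda\subset\mathcal M^+$ with pairwise distances greater than $\lambda$. Assign to every point of $\mathcal M^+$ a point of $\mathcal V_\lambda$ within distance $\lambda$. For an instance, let $\nu$ be the point assigned to $\rho_t$. Call $\lambda$ *good* if
$$
|\langle\xi,\nu-\nu'\rangle|\le\eta\|\nu-\nu'\|^2\qquad\text{for all }\nu'\in\mathcal V_\lambda .
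$$
Every scale is good for a clean instance, and all large scales are good for every instance.

For $w=\nu-\nu'$, the variable $\langle\xi,w\rangle$ is the centered sample mean of $w*\chi_t$. This function is bounded by $A$ and has variance at most $A\|w\|^2$. Bernstein's inequality gives
$$
\mathbb P\bigl(|\langle\xi,w\rangle|>\eta\|w\|^2\bigr)\le2\exp\bigl(-n\eta^2\|w\|^2/(4A)\bigr).
$$

By iterating the definition of $\mathsf h$, at most $e^{(j+1)\mathsf h(\lambda)}$ points of $\mathcal V_\lambda$ lie within distance $2^j\lambda$ of $\nu$. If $\lambda\ge C_0\varepsilon_n$ with $C_0\ge2$, then $\mathsf h(\lambda)\le4n\lambda^2/C_0^2$ and $n\lambda^2\ge1$. For $C_0$ large, summing over the shells $2^{j-1}\lambda<\|w\|\le2^j\lambda$ gives
$$
\mathbb P(\lambda\text{ is not good})\le\sum_{j\ge1}2\exp\Bigl((j+1)\mathsf h(\lambda)-\frac{4^{j-1}n\eta^2\lambda^2}{4A}\Bigr)\le Ce^{-cn\lambda^2}.
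$$

For a sampled instance, let $e_2$ be the least dyadic $\lambda\ge C_0\varepsilon_n$ such that $\lambda$ and all larger dyadic scales are good. Since $\varepsilon_n\ge n^{-1/2}$,
$$
\mathbb Ee_2\le2C_0\varepsilon_n+C\sum_{\lambda\in2^{\mathbb Z}}\lambda e^{-cn\lambda^2}\le C\varepsilon_n .
$$

The asserted inequality is trivial for two clean instances. Otherwise, $\lambda=\max\{e_2,e_2'\}$ is good for both. Let $\nu,\nu'$ be their assigned points and put $w=\nu-\nu'$. Then
$$
\|w+\xi-\xi'\|^2\ge(1-4\eta)\|w\|^2+\|\xi-\xi'\|^2 .
$$
Take square roots and replace $w$ by $\rho_t-\rho'_{t'}$ on both sides. Each replacement costs at most $2\lambda$. ∎

### B.2 Proofs for Subsection 4.2

**Proof of Lemma 4.4.** Let $\mathcal X$ be the input space and put $\gamma=\sqrt{2/(L^2-L_0^2)}$. In $\mathcal X\oplus\ell^2(I)$, consider the points $p_i=(f_i,\gamma e_i\mathbf 1_{\{i\}})$. For $i\ne j$, the Cauchy–Schwarz inequality gives
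$$
\|y_i-y_j\|\le\bigl(L_0^2+2/\gamma^2\bigr)^{1/2}\bigl(\|f_i-f_j\|^2+\gamma^2e_i^2+\gamma^2e_j^2\bigr)^{1/2}=L\|p_i-p_j\| .
$$
By Kirszbraun's theorem, $p_i\mapsto y_i$ extends to an $L$-Lipschitz map $F$. The map $\Psi(f)=F(f,0)$ satisfies $\|\Psi(f_i)-y_i\|\le L\gamma e_i$. ∎

**Proof of Lemma 4.5.** Let $\vartheta$ collect the weights, means and covariances of two mixtures, and let $F(\vartheta)\in L^2$ be their difference. The map $F$ is defined on the open set of real weights, real means and positive definite covariances.

For each $u\in L^2$, the function $F_u(\vartheta)=\langle F(\vartheta),u\rangle$ is real analytic there. Indeed, the integrand extends holomorphically in $\vartheta$, locally with an integrable bound.

Fix $\vartheta_0$. The ring of real analytic germs at $\vartheta_0$ is Noetherian. So the ideal generated by all the $F_u$ is generated by finitely many of them, say $F_{u_1},\dots,F_{u_J}$. It follows that the sets
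$$
\mathcal C_k=\Bigl\{u\in L^2:\ |F_u(\vartheta)|\le k\sum_{j\le J}|F_{u_j}(\vartheta)|\ \text{ whenever }|\vartheta-\vartheta_0|<1/k\Bigr\},
$$
taken over all large integers $k$, cover $L^2$. They are closed, convex and symmetric. By Baire's theorem, one of them contains a ball centered at the origin. Taking the supremum over that ball gives
$$
\|F(\vartheta)\|\le C\sum_{j\le J}|\langle F(\vartheta),u_j\rangle|
$$
for $\vartheta$ near $\vartheta_0$.

The parameters of pairs in $\mathcal M_K$ form a compact set, so finitely many such neighborhoods cover it. Pool their functions $u_j$. The bounded linear map $\rho\mapsto(\langle\rho,u_j\rangle)_j$ is then bi-Lipschitz on $\mathcal M_K$. ∎
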